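# Two Layers Beat One: The Sample Complexity of Learning over Multiple Cues

Claude

*Autonomous unpublished manuscript*

## Abstract

*Recognition systems combine many cues in the hope of learning a new concept from few examples. The margin bounds for Multi Kernel Learning (MKL) promise no such saving: with $F$ cues of margin $\gamma$ they ask for $\gamma^{-2}$ examples, as with a single cue.*

*We determine the true saving when the cues are independent given the class. We prove that 1) the minimax sample complexity is $\Theta(1+\gamma^{-2}/\sqrt F)$, as a special case of an error exponent for noisy cues of unequal quality that is tight up to absolute constants; 2) an online two-layer algorithm attains it, while every predictor of MKL form can need quadratically more examples, up to logarithms; 3) when a few informative cues are hidden among many others, the extra price is about $\gamma^{-4/3}$ examples. The $\sqrt F$ law extends to dependent cues, with an effective number of cues in place of $F$.*

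## 1. Introduction

A system that meets an unknown object has few examples of it, but it can describe each example in many ways. The DIRAC report [1] proposes two algorithms that exploit multiple descriptions. OMCL [2] has two layers: it trains a cheap online classifier on each cue and relies on fusion to restore accuracy. OBSCURE [3] has one layer: it trains all the cues jointly through $p$-norm MKL, and it is observed to converge faster as cues are added. Two questions lie behind both algorithms. How many examples is an additional cue worth, and which architecture obtains that value?

The existing analysis does not answer them. The bound of [3] scales as $F^{2/q}\|\bar u\|_{2,p}^2$, where $\bar u$ separates the data and $1/p+1/q=1$. If each cue has margin $\gamma$ and $\bar u$ averages the $F$ separators, this equals $\gamma^{-2}$ for every $F$ and $p$. Our answers, for cues that are independent given the class, are as follows.

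| Setting | Examples for error $1/4$ |
|---|---|
| Margin $\gamma$, best algorithm | $\Theta(1+\gamma^{-2}/\sqrt F)$ |
| Margin $\gamma$, any one-layer predictor | $\tilde\Omega(\min\{\gamma^{-2},\ \gamma^{-4}/F\})$ |
| Noisy cues, gain $g$ at norm $U$, $Fg$ large | $\Theta\big(1+\frac{U^2}{g^2\sqrt F}+\frac{U^2}{g^3F}\big)$ |
| $k$ unknown cues of margin $\gamma$ among $F$ | $\tilde\Theta\big(1+\frac1{\gamma^2\sqrt k}+\min\{\gamma^{-4/3},\frac{\sqrt F}{k\gamma^2}\}\big)$ |

The upper bounds come from an algorithm that we call GRAVEL, Gaussian Random-margin pAssive-aggressiVE Learning.

### 1.1. Multiple Cues and Architectures

Two-layer methods go back to stacking [4]. In experiments they often match or beat joint training [5], notably on small samples [6]. Generalization bounds are known for MKL [7, 8] and for ensembles of kernel predictors [9]. They control the price of a larger hypothesis class, and do not measure the benefit of independent evidence. In [3] the two architectures are regarded as differing only in their training procedure. We show that this difference can square the sample complexity.

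Independence given the class is the classical model of classifier fusion [10] and of co-training [11], and it is well known that voting amplifies independent advantages. The difficulty is to obtain the best possible advantage from a noisy cue, using a sample far too small to learn that cue. Bleakley and Ramdas [12] study how to beat chance with one example per class. We need the right rate for every sample size.

Our update is the Passive-Aggressive rule [13] with a random target margin. The idea of starting from a Gaussian vector and moving along each input by a step that preserves the Gaussian comes from the discrepancy algorithm of Liu, Sah and Sawhney [14]. Here the Gaussian is preserved under random labels, and we measure through relative entropy how the true labels deform it.

Section 2 fixes the setting. Section 3 gives the algorithm and the optimal exponent. Section 4 treats one-layer predictors, and Section 5 treats unknown cues.

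## 2. Multi-Cue Learning from Few Examples

**Notation.** An instance is $(x^1,\dots,x^F)$, where $x^j$ lies in the unit ball of the separable feature space of the $j$-th kernel. As usual, a bias can be absorbed in the kernel. We write $|t|_+=\max(t,0)$, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Protocol.** The learner receives $n\ge2$ independent examples from each of two classes. A test label $y$ is uniform on $\{\pm1\}$, and the test instance is drawn from class $y$. The *error* is the probability of a wrong prediction, over all the randomness. The *sample complexity* of a family of distributions is the least $n$ at which some algorithm has error at most $1/4$ on the whole family.

**Quality of a cue.** Let $L_j(w)=\mathbb E\,|1-y\,w\cdot x^j|_+^2$, so that $L_j(0)=1$. Cue $j$ has *quality* $(g,U)$ if $L_j(w)\le1-g$ for some $\|w\|\le U$. We always take $0<g\le1/2$ and $U^2\ge2g$. A cue with small gain $g$ may be barely better than chance.

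Cue $j$ has *margin* $\gamma\le1/2$ if $y\,w\cdot x^j\ge\gamma$ almost surely for some unit vector $w$. It then has quality $(1/2,1/\gamma)$.

**Dependence.** The cues are *independent* if they are independent within each class. They are *$\kappa$-dependent* if, within each class and for all square-integrable $f_j$,

$$\operatorname{Var}\sum_j f_j(x^j)\le\kappa\sum_j\operatorname{Var}f_j(x^j).\tag{1}$$

Here $1\le\kappa\le F$. Independent cues satisfy (1) with $\kappa=1$, and every distribution satisfies it with $\kappa=F$.

## 3. The GRAVEL Algorithm

We may assume $\|x^j\|=1$, by appending the coordinate $\sqrt{1-\|x^j\|^2}$. This preserves qualities and margins.

> **Algorithm 1** GRAVEL, first layer (one cue)
>
> **Input:** $m$, and $m+1$ examples of each class.
> 1. Set aside one example $x^+,x^-$ of each class. Draw $u_0\sim\mathcal N(0,I)$.
> 2. For $t=1,\dots,m$: draw a fair sign $y_t$, take an unused example $x_t$ of class $y_t$, and let $z_t=y_tx_t$. Draw $\xi_t\sim\mathcal N(0,1)$ and set
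> $$u_t=u_{t-1}+|\xi_t-u_{t-1}\cdot z_t|_+\,z_t .$$
> 3. Draw $\tau$ uniformly from $\{1,\dots,m\}$ and let $h(x)=2\Phi(u_\tau\cdot x)-1$.
> 4. Return the vote $v(x)=h(x)-\frac12\big(h(x^+)+h(x^-)\big)$.

> **Algorithm 2** GRAVEL, second layer
>
> **Input:** the qualities $(g_j,U_j)$, and $n$ examples of each class.
> 1. Let $m_j=\min\{n-1,\lceil U_j^2/g_j\rceil\}$ and $B_j=\lfloor n/(m_j+1)\rfloor$.
> 2. On cue $j$, run Algorithm 1 with parameter $m_j$ on $B_j$ disjoint blocks. Every run uses fresh randomness. Let $V_j$ be the average of the $B_j$ votes.
> 3. Let $A_j^0=\frac1{64\pi}\min\{g_j,\,m_jg_j^2/U_j^2\}$ and $\lambda_j=\min\{\frac1{64},\,\frac{B_jA^0_j}{16}\}$.
> 4. Predict $\operatorname{sign}\sum_j\lambda_jV_j(x^j)$.

The function $x\mapsto u_0\cdot x$ is a Gaussian process whose covariance is the kernel, so it can be sampled only where it is needed. A run takes $O(m^2)$ kernel evaluations and $O(m^3)$ operations, and it stores $O(m)$ examples.

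**Theorem 1.** *Suppose that cue $j$ has quality $(g_j,U_j)$, and let*

$$R=\sum_{j=1}^F\rho_j,\qquad \rho_j=\min\Big\{g_j,\ \frac{n\,g_j^3}{U_j^2},\ \frac{n^2g_j^4}{U_j^4}\Big\}.$$

*(a) For independent cues, GRAVEL has error at most $e^{-cR}$.*

*(b) For $\kappa$-dependent cues, GRAVEL has error at most $C\kappa/R$.*

*(c) For every algorithm there are independent cues of these qualities on which its error is at least $\frac12\big(1-\sqrt{1-e^{-CR}}\big)\ge\frac14e^{-CR}$.*

***Proof.*** See Section 3.2 for (a) and (b), and Appendix A for (c). ∎

The contribution of a cue to the optimal exponent is thus quadratic in $n$ at first, then linear, and finally constant. For $F$ cues of equal quality with $Fg\ge C$, solving $R\asymp1$ gives the third row of the table. For $M$ classes, pairwise comparisons and a union bound multiply the errors in (a) and (b) by $M-1$, provided each pair of classes has the stated qualities.

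**Corollary 1.** *Let $\kappa$ be an integer dividing $F$. The sample complexity of $F$ cues that have margin $\gamma$ and are $\kappa$-dependent is*

$$\Theta\Big(1+\gamma^{-2}\sqrt{\kappa/F}\Big).$$

*For independent cues the same holds with $\kappa=1$.*

***Proof.*** Here $\rho_j\ge\min\{1,n^2\gamma^4\}/16$, so (b) gives the upper bound when $F/\kappa\ge C$. Otherwise, run the Perceptron on one cue with balanced labels. A random iterate has error at most $1/(n\gamma^2)$.

For the lower bound, take $F/\kappa$ independent cues from Lemma 3 in Appendix A and repeat each of them $\kappa$ times. By (7), error $1/4$ forces $(F/\kappa)\,n^2\gamma^4\ge c$. ∎

### 3.1. The first layer

The main tool is an oracle inequality with no additive estimation term. It therefore stays informative when the advantage is far below the sampling noise. We drop the index $j$.

**Lemma 1.** *Let $h$ be computed by Algorithm 1 and let $(x,y)$ be a test pair. Put $A=\mathbb E[y\,h(x)]$ and $\bar h(x)=\mathbb E[h(x)\mid x]$. For every distribution and every $w$,*

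$$A\ge\frac1{16\pi}\Big(1-L(w)-\frac{\|w\|^2}{m}\Big),\qquad \mathbb E\,\bar h(x)^2\le8A .$$

*In particular, $A\ge0$.*

***Proof.*** Embed the feature space in $\ell^2$ and let $\nu$ be the standard Gaussian product measure on $\mathbb R^{\mathbb N}$. We read $u\cdot z$ as the limit of its partial sums, which exists $\nu$-almost surely for each $z$. The $z_t$ are independent copies of $z=yx$. Let $T_z$ be the Markov kernel of the update on $z$, let $P=\mathbb E_zT_z$, and let $q_t=\nu P^t$ be the law of $u_t$.

The update replaces $r=u\cdot z$ by $\max(r,\xi)$ and leaves the orthogonal part unchanged. Hence $\nu T_z$ has density $2\Phi(u\cdot z)$ with respect to $\nu$, and

$$\frac{d(\nu P)}{d\nu}(u)=1+a(u),\qquad a(u):=\mathbb E_z[2\Phi(u\cdot z)-1].\tag{2}$$

Note that $mA=\sum_{t=1}^m\mathbb E\,a(u_t)$. Also $q_t\le2^{t-1}\nu P\le2^t\nu$ for $t\ge1$, so all the quantities below are well defined and finite.

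*Step 1: entropy balance.* Let $D_t=\mathrm{KL}(q_t\|\nu)$. Fix $z$, and compare the true law $q_t\otimes\mathcal N(0,1)$ of $(u,\xi)$ with the reference law $\nu\otimes\mathcal N(0,1)$. The updated vector $u'$ is a function of $(u,\xi)$. The chain rule gives

$$D_t=\mathrm{KL}(q_tT_z\|\nu T_z)+\Delta_t(z),$$

where $\Delta_t(z)\ge0$ is the expected divergence between the two conditional laws of $(u,\xi)$ given $u'$. Put $\Delta_t=\mathbb E_z\Delta_t(z)$. By convexity of KL, by (2), and by $\log(1+a)\le a$,

$$D_t-\Delta_t\ge\mathrm{KL}(q_{t+1}\|\nu P)\ge D_{t+1}-\mathbb E\,a(u_{t+1}).$$

Since $D_0=0$ and $\Delta_m\le D_m$, summing over $t$ yields

$$mA\ \ge\ D_m+\sum_{t=0}^{m-1}\Delta_t\ \ge\ \sum_{t=1}^m\Delta_t.\tag{3}$$

*Step 2: what $\Delta_t(z)$ controls.* Under the reference law, condition on $u'$ and let $M=u'\cdot z$. Then $(r,\xi)$ equals $(M,M')$ or $(M',M)$ with equal probability, where $M'$ is a standard normal conditioned on $M'\le M$. So for any function $G$, the variable $X=G(r)-G(\xi)$ is conditionally symmetric.

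Suppose that its conditional moment generating function is at most $e^{K\theta^2}$, for all $M$ and $\theta$. We apply, conditionally on $u'$, the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^f$. It gives $\theta\,\mathbb EX\le\Delta_t(z)+K\theta^2$ under the true law. Optimizing over $\theta$,

$$\big(\mathbb E\,G(u_t\cdot z)-\mathbb E\,G(\xi)\big)^2\le4K\Delta_t(z).\tag{4}$$

For $G=\Phi$ we have $|X|\le1$, so $K=1/2$ is valid and $(\mathbb E[2\Phi(u_t\cdot z)-1])^2\le8\Delta_t(z)$. Jensen's inequality over $\tau$, together with (3), gives $\mathbb E\bar h^2\le8A$.

Next take $G(r)=\mathbb E|\xi-r|_+$, the mean step length. This function is positive, decreasing and 1-Lipschitz, with $G(0)<1$. Hence $|X|\le1+Y$, where $Y=|\min(M,0)-M'|_+$.

For $t\le0\le s$ we have $\Phi(t-s)\le e^{-s^2/2}\Phi(t)$. So $\Pr(Y>s)\le e^{-s^2/2}$, which gives $\mathbb EY^{2i}\le2^ii!$ and $\mathbb EX^{2i}\le8^ii!$. As $(2i)!\ge2^i(i!)^2$, we can take $K=4$.

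Now $\mathbb EG(\xi)=1/\sqrt\pi$. With $\omega_t(z)=\sqrt\pi\,\mathbb EG(u_t\cdot z)\ge0$, inequality (4) reads

$$\Delta_t(z)\ge\frac{(\omega_t(z)-1)^2}{16\pi}.\tag{5}$$

*Step 3: comparison with $w$.* For any vector $w'$, Donsker–Varadhan gives

$$D_m\ge\mathbb E[u_m\cdot w']-\frac{\|w'\|^2}2=\frac1{\sqrt\pi}\sum_{t=0}^{m-1}\mathbb E_z[\omega_t(z)\,w'\cdot z]-\frac{\|w'\|^2}2 .$$

Choose $w'=w/(8\sqrt\pi)$, and combine with (3) and (5):

$$16\pi\,mA\ge\sum_{t=0}^{m-1}\mathbb E_z\big[2\omega_t(z)\,w\cdot z+(\omega_t(z)-1)^2\big]-\|w\|^2 .$$

Finally $\min_{\omega\ge0}\,[2\omega f+(\omega-1)^2]=1-|1-f|_+^2$, so each term of the sum is at least $1-L(w)$. ∎

Suppose that $w$ witnesses quality $(g,U)$. By convexity, $1-L(sw)\ge sg$ for $s\in[0,1]$. Applying the lemma to $sw$ with $s=\min\{1,mg/(2U^2)\}$ gives

$$A\ge\frac1{64\pi}\min\{g,\ mg^2/U^2\}.\tag{6}$$

### 3.2. The second layer

***Proof of Theorem 1(a) and (b).*** Let $A_j$ be the advantage in Lemma 1 for cue $j$. By (6), $A_j\ge A_j^0$.

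Given the test point, the $B_j$ votes are independent, lie in $[-2,2]$, and have mean $\bar h_j(x^j)-\mathbb E\bar h_j$. The two class means of $\bar h_j$ are $\mathbb E\bar h_j\pm A_j$. So for each value of $y$,

$$\mathbb E[yV_j\mid y]=A_j,\qquad \mathbb E[V_j^2\mid y]\le\frac4{B_j}+2\operatorname{Var}\bar h_j\le\frac4{B_j}+16A_j .$$

The choice of $\lambda_j$ therefore ensures $\lambda_j\mathbb E[V_j^2\mid y]\le A_j/2$.

We claim that $S:=\sum_j\lambda_jA_j\ge cR$. There are two cases for each cue.

- If $m_j<\lceil U_j^2/g_j\rceil$, then $m_j\ge n/2$ and $\lambda_jA_j\ge(A^0_j)^2/64\ge c\,n^2g_j^4/U_j^4$.
- Otherwise $A_j^0=g_j/(64\pi)$ and $B_j\ge ng_j/(4U_j^2)$, so $\lambda_jA_j\ge c\min\{g_j,\,ng_j^3/U_j^2\}$.

This proves the claim.

For independent cues, the $V_j$ are independent given $y$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $\mathbb E[e^{-\lambda_jyV_j}\mid y]\le e^{-\lambda_jA_j/2}$. Markov's inequality bounds the error by $e^{-S/2}$, which is (a).

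For (b) we use the fact that (1) tensorizes (compare [15]). Fix $y$. Reveal first the internal randomness, which is independent across cues, and then the $2n+1$ instances one at a time. Given the past, the martingale increment of $V_j$ at an instance depends only on the $j$-th cue of that instance. Applying (1) to each increment and summing,

$$\operatorname{Var}\Big(\sum_j\lambda_jV_j\,\Big|\,y\Big)\le\kappa\sum_j\lambda_j^2\operatorname{Var}(V_j\mid y)\le\frac{\kappa S}2 .$$

Chebyshev's inequality bounds the error by $\kappa/(2S)$. ∎

## 4. One Layer against Two

Call a predictor *one-layer* if it has the form

$$\operatorname{sign}\Big(b+\sum_{j=1}^F\beta_j\sum_{i=1}^{2n}\alpha_i\,x_i^j\cdot x^j\Big),$$

where the real coefficients $\alpha,\beta,b$ may depend on the sample in any way. This class contains every SVM on a learned linear combination of the kernels, and hence $p$-norm MKL for every $1\le p\le2$ and every regularization parameter. It also contains every two-class iterate of OBSCURE, whose hyperplanes are rescaled blocks of one common combination of the examples.

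**Theorem 2.** *For all $n$, $F$ and $\gamma\le1/2$, there are $F$ independent cues of margin $\gamma$ with the following property. With probability at least $0.99$ over the sample, every one-layer predictor has test error at least*

$$\frac12-C\gamma^2\sqrt{n(n+F)\log^3(nF)} .$$

***Proof.*** See Appendix B. ∎

Up to logarithms, the first $\gamma^{-2}$ cues save a one-layer method no examples in the worst case. For $\gamma^{-2}\le F\le\gamma^{-4}$ it needs $\gamma^{-4}/F$ examples, the square of the optimum in Corollary 1.

No better solver or regularizer can help, because the theorem covers all coefficients at once. Each cue has its own nuisance directions, and a shared vector $\alpha$ cannot cancel them in many cues simultaneously.

## 5. Learning Which Cues Matter

Algorithm 2 uses the qualities of the cues. We now consider the case in which the learner does not know which cues are informative.

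**Theorem 3.** *Consider $F$ independent cues. At least $k$ of them have margin $\gamma$, the others are arbitrary, and $k$ exceeds an absolute constant. The sample complexity lies between $c\,n_0$ and $C\,n_0\log F$, where*

$$n_0=1+\frac1{\gamma^2\sqrt k}+\min\Big\{\gamma^{-4/3},\ \frac{\sqrt F}{k\gamma^2}\Big\}.$$

***Proof.*** The lower bound is in Appendix C. For the upper bound, run Algorithm 1 once per cue with $m=\lfloor n/3\rfloor$, where $n\ge3$. Every cue has $A_j\ge0$. By (6), the informative ones have $A_j\ge c_0\min\{1,n\gamma^2\}$, with $c_0$ absolute. We use one of two second layers.

*Equal weights.* Hoeffding's inequality bounds the error by $\exp(-(\sum_jA_j)^2/(8F))$. If $c_0k\ge4\sqrt F$, then $n=C(1+\sqrt F/(k\gamma^2))$ suffices. If not, then $\sqrt F/(k\gamma^2)\ge c\gamma^{-4/3}$, and the next rule gives the claimed bound.

*Thresholded weights.* As in the selection of rare and weak features [16], we threshold empirical advantages. Let $a_j=\mathbb E[y\,h_j(x^j)\mid h_j]$, and estimate it by $\hat a_j$ on $m$ further examples per class. With probability at least $7/8$, all the estimates are within $\delta=C\sqrt{\log F/n}$ of their targets.

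Use the weights $\lambda_j=|\hat a_j-\delta|_+$. On that event, $|a_j-2\delta|_+\le\lambda_j\le|a_j|_+$. Given the $h_j$ and the weights, Hoeffding's inequality then bounds the error by $\exp(-\sum_j\lambda_j^2/8)$.

The $a_j$ are independent with means $A_j$, and $e^{-t/8}\le1-t/9$ on $[0,1]$. By Jensen's inequality, the total error is at most

$$\frac18+\exp\Big(-\frac19\sum_j|A_j-2\delta|_+^2\Big).$$

For $n=C(\log F+\gamma^{-4/3}\log^{1/3}F+\gamma^{-2}/\sqrt k)$, the informative cues satisfy $2\delta\le A_j/2$, and the bound is at most $1/4$. ∎

## 6. Conclusions and Discussion

Independent cues substitute for examples at a definite rate. With separable cues, four times as many cues halve the sample, and no algorithm does better. Theorem 1 gives the corresponding rate for noisy and unequal cues. The design of [2], with weak online learners below and fusion above, is minimax optimal once the update is suitably randomized. The one-layer form used in [3] is not.

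These are worst-case statements with unoptimized constants, and we report no experiments. They concern cues that carry information individually. When the information lies only in the interaction between cues, they give no reason to prefer two layers. Two questions remain open: removing the logarithms in Theorems 2 and 3, and finding the price of unknown qualities for noisy cues.

## Appendix A. Proof of Theorem 1(c)

Throughout the appendices, $N=2n$. Draw the distribution of each cue from a prior, independently across cues. Let $Q^j_\pm$ be the resulting law of the $N$ training points and the test point of cue $j$, when the test label is $\pm1$. Put $H_j^2=1-\int\sqrt{dQ^j_+\,dQ^j_-}$. By Le Cam's inequality, every algorithm has average error at least

$$\frac12\Big(1-\sqrt{1-\textstyle\prod_j(1-H_j^2)^2}\Big).\tag{7}$$

**Lemma 2.** *There is a prior on cues of quality $(g,U)$ with $H^2\le\min\{g,\ 8ng^3/U^2\}$.*

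***Proof.*** Let $s=\sqrt g$ and $d=\lfloor U^2/g\rfloor\ge U^2/(2g)$. Draw $\sigma$ uniformly from $\{\pm1\}^d$. An example of class $y$ is $y\varepsilon\sigma_ie_i$, where $i$ is uniform and $\varepsilon$ is a sign of mean $s$. The vector $w=s\sigma$ has norm at most $U$ and loss $1-g$.

Let $M_i$ be the posterior mean of $\sigma_i$ given the training sample. The test point equals $\pm e_i$ with conditional probability $(1\pm ysM_i)/(2d)$. Hence

$$H^2=1-\mathbb E\sqrt{1-gM_1^2}\le g\,\mathbb EM_1^2 .$$

Given the other coordinates of $\sigma$, each example carries at most $g/d$ nats about $\sigma_1$. By Pinsker's inequality, $\mathbb EM_1^2\le2I(\sigma_1;\text{sample})\le2Ng/d$. Also $M_1^2\le1$. ∎

**Lemma 3.** *For $\gamma\le1/2$ there is a prior on cues of margin $\gamma$ with $H^2\le Cn^2\gamma^4$.*

***Proof.*** Let $d=2N+6$ and draw a uniform unit vector $e\in\mathbb R^{d+1}$. An example of class $y$ is $y\gamma e+\sqrt{1-\gamma^2}\,\theta$, with $\theta$ uniform on the unit sphere of $e^\perp$. Both laws $Q_\pm$ are rotation invariant, so the Gram matrix is a sufficient statistic.

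Its training block is equivalent to $W=(\theta_i\cdot\theta_l)_{i,l\le N}$, whose law does not depend on the test label. Let $\sigma$ be the vector of training labels. Given $W$, the test row is an invertible linear image of

$$\zeta+y\eta,\qquad \eta=\frac{\gamma^2}{1-\gamma^2}\,W^{-1/2}\sigma .$$

Here $\zeta$ is independent of $W$ and is distributed as the first $N$ coordinates of a uniform unit vector of $\mathbb R^d$. Its density is $f\propto|1-\|\zeta\|^2|_+^s$, with $s=(d-N-2)/2\ge4$.

The variable $T=\|\zeta\|^2$ is $\mathrm{Beta}(N/2,s+1)$. So the Fisher information of $f$ for a shift in any unit direction is

$$I=\frac{4s^2}N\,\mathbb E\frac T{(1-T)^2}=\frac{s(d-2)}{s-1}\le2d .$$

It follows that $\frac12\|\sqrt f(\cdot-\eta)-\sqrt f(\cdot+\eta)\|_2^2\le I\|\eta\|^2/2\le d\|\eta\|^2$.

By sign symmetry, $\mathbb E\,\sigma^\top W^{-1}\sigma=N\,\mathbb E(W^{-1})_{11}$. The reciprocal of $(W^{-1})_{11}$ is the squared distance of $\theta_1$ from the span of the other $\theta_i$, which is $\mathrm{Beta}(\frac{d-N+1}2,\frac{N-1}2)$. So $\mathbb E(W^{-1})_{11}=\frac{d-2}{d-N-1}\le2$, and $H^2\le d\,\mathbb E\|\eta\|^2\le Cn^2\gamma^4$. ∎

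A cue of margin $\gamma=g/U\le1/2$ has quality $(g,U)$, because $(1-g)^2\le1-g$. For each $j$, choose the prior with the smaller $H_j^2$. Then $H_j^2\le\min\{1/2,C\rho_j\}$, so $1-H_j^2\ge e^{-2C\rho_j}$. Substituting in (7) proves (c). ∎

## Appendix B. Proof of Theorem 2

We use two standard facts.

- There are absolute constants $C_0,c$ with the following property. An $M\times N$ matrix with independent entries uniform on $[-\sqrt3,\sqrt3]$ and $M\ge C_0N$ has least singular value at least $\sqrt M/2$, except with probability $2e^{-cM}$ [17, Theorem 4.6.1].
- A log-concave density on $\mathbb R$ with variance $\sigma^2$ is bounded by $1/\sigma$ [18, Lemma 5.5].

*The distribution.* Let $d_0=\lceil C\log(2F)\rceil$ and $d_l=2^ld_0$ for $0\le l<\Lambda$. Here $\Lambda=O(\log n)$ is the least positive integer with $d_{\Lambda-1}>C_0N$. Set

$$x^j=\Big(y\gamma,\ \big(s^{j,l}/\sqrt{6\Lambda d_l}\,\big)_{l<\Lambda}\Big),$$

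where all entries of the vectors $s^{j,l}\in\mathbb R^{d_l}$ are independent and uniform on $[-\sqrt3,\sqrt3]$. The cues are independent and have margin $\gamma$, and $\|x^j\|^2\le\gamma^2+1/2\le1$. Let $S^{j,l}$ be the $d_l\times N$ matrix of the training values of $s^{j,l}$.

*The good event.* Put $t_l=\lceil C_0N/d_l\rceil$. We require that, for every level $l$ and every set of $t_l$ cues, the stacked matrices $S^{j,l}$ have squared least singular value at least $t_ld_l/4$. This fails with probability at most $\sum_l2F^{t_l}e^{-ct_ld_l}$, which is at most $0.01$ when the constant in $d_0$ is large. Assume from now on that it holds.

*The predictor.* If $\alpha=0$ or $\beta=0$ the error is $1/2$. Otherwise rescale so that $\|\alpha\|=1$. Say that cue $j$ is *cancelled* at level $l$ if $\|S^{j,l}\alpha\|^2<d_l/4$. At most $t_l-1<C_0N/d_l$ cues are cancelled at level $l$, and none is cancelled at the last level. Let $l(j)$ be the first level at which cue $j$ is not cancelled. Then

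$$\sum_jd_{l(j)}\le Fd_0+\sum_{1\le l<\Lambda}\frac{C_0N}{d_{l-1}}\,d_l\le Fd_0+2C_0N\Lambda.\tag{8}$$

The test score is $b+y\mu+Z$, where $\mu=\gamma^2(\sum_j\beta_j)(\sum_i\alpha_iy_i)$. Given the sample, $Z$ is a linear combination of independent uniform variables. It is therefore log-concave and independent of $y$, with

$$\operatorname{Var}Z=\sum_j\beta_j^2v_j,\qquad v_j=\sum_l\frac{\|S^{j,l}\alpha\|^2}{36\Lambda^2d_l^2}\ge\frac1{144\Lambda^2d_{l(j)}}.$$

By Cauchy–Schwarz and (8),

$$\frac{\mu^2}{\operatorname{Var}Z}\le\gamma^4N\sum_j\frac1{v_j}\le C\gamma^4\,n(n+F)\log^3(nF).$$

The accuracy is at most $\frac12+\frac12\Pr(|Z+b|\le|\mu|)\le\frac12+|\mu|/\sqrt{\operatorname{Var}Z}$. ∎

## Appendix C. The lower bound in Theorem 3

Take $k$ cues from Lemma 3 and make the others constant. By (7), this gives $n\ge c/(\gamma^2\sqrt k)$, which settles the case $F<200k$. Assume then that $\varepsilon:=100k/F\le1/2$ and $n\le c\gamma^{-4/3}$. We show that $n\ge c\sqrt F/(k\gamma^2)$, by the second moment method for mixtures [19].

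*The prior.* Let $d=2N+14$ and $s^2=1/(16d)$. With probability $1-\varepsilon$ a cue is $\mathcal N(0,s^2I_{d+1})$ in both classes. Otherwise it is $y\gamma e+sG$, where $e$ is a uniform unit vector drawn once and $G$ is standard Gaussian on $e^\perp$. Let $Q_0$ and $Q'_\pm$ be the laws of the $N+1$ points in these two cases. We enforce the norm constraint at the end.

*The second moment.* Put $a=\gamma/s$, and temporarily replace the coordinate $e\cdot x/s=ya$ by a $\mathcal N(rya,1-r^2)$ variable, with $0<r<1$. Consider the one-point likelihood ratios for $(e,y)$ and $(e',y')$ with respect to the uninformative law. By Mehler's formula, their inner product is $\Psi(yy'r^2\,e\cdot e')$, where

$$\Psi(t)=(1-t^2)^{-1/2}\exp\frac{a^2t}{1+t}.$$

Let $t=r^2\,e\cdot e'$ for independent $e,e'$. Since $t$ is symmetric,

$$J:=\int\frac{(dQ'_+-dQ'_-)^2}{dQ_0}=\mathbb E\big[(\Psi(t)^N-\Psi(-t)^N)(\Psi(t)-\Psi(-t))\big].$$

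We have $\Psi(-t)/\Psi(t)=\exp(-2a^2t/(1-t^2))$. So the integrand is at most

$$4Na^4t^2(1-t^2)^{-(N+5)/2}e^{(N+1)a^2|t|},$$

which increases with $|t|$. The density of $e\cdot e'$ at $t$ is at most $\sqrt d\,(1-t^2)^{(d-2)/2}$. Also $(N+1)a^2\le\sqrt d$, because $n\le c\gamma^{-4/3}$. Hence

$$J\le4Na^4\sqrt d\int_{\mathbb R}t^2e^{-dt^2/4+\sqrt d\,|t|}\,dt\le\frac{CNa^4}d\le Cn^2\gamma^4 .$$

Both mixtures $(1-\varepsilon)Q_0+\varepsilon Q'_\pm$ dominate $Q_0/2$, so they satisfy $H^2\le\varepsilon^2J$. The Hellinger distance is lower semicontinuous under weak convergence, so the bound $H^2\le C\varepsilon^2n^2\gamma^4$ survives as $r\to1$.

*Truncation.* Condition the cue on all its $N+1$ points lying in the unit ball. By Chebyshev's inequality, $\Pr(\chi^2_{d+1}>4d)\le1/d$, so this event has probability at least $1/2$ for both types of cue. Its probability does not depend on $e$ or on the labels.

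The conditioned law is therefore again a prior over distributions sampled independently. Under it, a cue has margin $\gamma$ with probability at least $\varepsilon/2$. The conditioning at most doubles $H^2$.

*Conclusion.* The number of informative cues is binomial with mean at least $50k$, so it is below $k$ with probability less than $0.03$. An algorithm with worst-case error $1/4$ thus has average error at most $0.28$. By (7), $F\varepsilon^2n^2\gamma^4\ge c$, that is, $n\ge c\sqrt F/(k\gamma^2)$. ∎
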